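# The Distance from Supermodularity in Mean-Partition Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Hwang proved that the $\lambda$ function of the mean-partition problem is supermodular for a single shape, and left the labeled bounded-shape model open. We show that in this model $\lambda$ need not be within any constant factor of a supermodular function, and we measure the gap. For $p$ parts and nonpositive numbers, the worst-case factor is $(1+o(1))\ln\ln p/\ln\ln\ln p$. We give both an example that needs this factor and a construction that always achieves it. For nonnegative numbers, the worst-case factor lies between $3^{\lfloor p/3\rfloor}/6$ and $2^{p-1}$. We also bound the factor for the other models.

**Key words:** mean-partition, bounded shape, supermodular, approximation of set functions

## 1. Introduction

Let $P=\{1,\dots,p\}$. A function $\lambda$ on the subsets of $P$, with $\lambda(\emptyset)=0$, is *supermodular* if
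$$\lambda(I\cup J)+\lambda(I\cap J)\ge\lambda(I)+\lambda(J)\quad\text{for all }I,J\subseteq P,$$
and *submodular* if $-\lambda$ is supermodular. For a vector $x$, write $x(I)=\sum_{i\in I}x_i$. Shapley [11] showed that for supermodular $\lambda$, the polytope defined by $x(I)\ge\lambda(I)$ and $x(P)=\lambda(P)$ is the convex hull of the marginal vectors of $\lambda$. This is the reason for seeking supermodularity in partition problems.

Let $\theta_1\le\dots\le\theta_n$ be real numbers. A partition $\pi=(\pi_1,\dots,\pi_p)$ of their indices into nonempty parts has *shape* $(|\pi_1|,\dots,|\pi_p|)$. Given a nonempty set $S$ of shapes, put
$$\lambda(I)=\min_{\pi}\ \sum_{i\in I}\frac1{|\pi_i|}\sum_{j\in\pi_i}\theta_j, \tag{1.1}$$
where $\pi$ ranges over the partitions with shape in $S$. In the *labeled single-shape* model, $S$ has one member. In the *labeled bounded-shape* model, $S$ consists of all shapes with $L_i\le|\pi_i|\le U_i$, for given positive integers $L_i,U_i$. In the *labeled constrained-shape* model, $S$ is arbitrary. The *unlabeled* models close $S$ under permutations.

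With sums in place of means, (1.1) is supermodular for a labeled single shape (Gao, Hwang, Li and Rothblum [6]) and for labeled bounded shapes (Hwang, Liao and Chen [8]). The mean-partition problem goes back to Anily and Federgruen [1]. Chang and Hwang [3] proved that (1.1) is supermodular in both single-shape models, and gave counterexamples for three other models. They left the labeled bounded-shape model undecided, and we know of no published answer.

One violated inequality would settle their question, but their theorem might still extend to bounded shapes up to a constant factor. We therefore study the following quantity. Suppose the $\theta$'s are 1-sided, that is, all nonpositive or all nonnegative. Let $\rho(\lambda)$ be the infimum of the numbers $c\ge1$ for which some supermodular $\varphi$ has
$$\varphi(I)\text{ between }\lambda(I)\text{ and }c\,\lambda(I)\quad\text{for all }I\subseteq P.$$
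Thus $\rho(\lambda)=1$ exactly when $\lambda$ is supermodular. Let $\rho^-(p)$ and $\rho^+(p)$ be the suprema of $\rho(\lambda)$ over all labeled bounded-shape problems with $p$ parts and with nonpositive, respectively nonnegative, $\theta$'s. In this paper we prove
$$\rho^-(p)=(1+o(1))\frac{\ln\ln p}{\ln\ln\ln p},\qquad\quad \frac{3^{\lfloor p/3\rfloor}}6\le\rho^+(p)\le2^{p-1}.$$
So the open case has a negative answer, and no constant factor repairs it. As noted in [3], signs are irrelevant to exact supermodularity. For approximate supermodularity they make the difference between a doubly logarithmic and an exponential factor.

Pointwise approximation of one class of set functions by another has been studied in [2, 4, 5, 7]. For nonpositive $\theta$'s, $-\lambda$ is a maximum of nonnegative additive functions. Such functions can be a factor of order $\sqrt p$ from submodular [2], and the ellipsoid argument of [7] gives the upper bound $\sqrt p$. That is the best general bound we know that applies to $\rho^-(p)$. Closest in spirit to Section 3 is the work of Dobzinski, Feige, Feldman and Paes Leme [5], who separate budget-additive from gross substitutes functions by a factor of order $\log p/\log\log p$. Like them, we telescope marginal values over geometrically growing levels. Their theorem concerns a different pair of classes and does not give ours.

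## 2. A Knapsack Representation

In Sections 2–4 the $\theta$'s are nonpositive. Put $a_j=-\theta_j$ for $j\le n$, put $a_j=0$ for $j>n$, and let $\mu=-\lambda$. Then $a_1\ge a_2\ge\dots\ge0$, and $\mu(I)$ is the greatest total of the means of the $a$'s over the parts in $I$. The function $\mu$ is nondecreasing. We look for a submodular $f$ with $\mu\le f\le c\mu$.

We use three standard facts about nondecreasing submodular functions that vanish on $\emptyset$. They are subadditive. They are closed under convergent sums and integrals. They are also closed under the operations $f(I)\mapsto f(I\cap E)$ and $f\mapsto\min\{b,f\}$ for $b\ge0$. The next lemma is standard as well.

**LEMMA 1.** *Let $u_i\ge0$, $w_i>0$ and $b\ge0$. The fractional knapsack value*
$$I\mapsto\max\Big\{\sum_{i\in I}u_ix_i:\ 0\le x_i\le1,\ \sum_{i\in I}w_ix_i\le b\Big\}$$
*is nondecreasing and submodular.*

*Proof.* It is optimal to fill the capacity in decreasing order of $u_i/w_i$. Hence the value equals $\int_0^\infty\min\{b,\ w(\{i\in I:u_i/w_i>y\})\}\,dy$. □

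Let $s$ be a vector of positive integers, with any sum. Define
$$F_s(I)=\max\sum_{i\in I}\frac1{s_i}\sum_{j\in\pi_i}a_j,$$
where the maximum is over disjoint sets $\pi_i\subseteq\{1,2,\dots\}$ with $|\pi_i|=s_i$ for $i\in I$. Also define
$$K^s_t(I)=\max\Big\{\sum_{i\in I}x_i:\ 0\le x_i\le1,\ \sum_{i\in I}s_ix_i\le t\Big\},\qquad t(v)=|\{j:a_j\ge v\}|\quad(v>0).$$

**LEMMA 2.** *We have*
$$F_s(I)=\int_0^\infty K^s_{t(v)}(I)\,dv. \tag{2.1}$$
*Hence $F_s$ is nondecreasing and submodular in $I$, and nonincreasing in $s$. In the labeled bounded-shape model, with $D=U(P)-n$,*
$$\mu(I)=\max\Big\{F_s(I):\ L\le s\le U,\ \sum_{i\in I}(U_i-s_i)\le D\Big\}. \tag{2.2}$$

*Proof.* Given the sets $\pi_i$, let $x_i(v)=|\pi_i\cap\{1,\dots,t(v)\}|/s_i$. The total of the means is $\int_0^\infty\sum_{i\in I}x_i(v)\,dv$, and $x(v)$ is feasible for $K^s_{t(v)}(I)$. If the $\pi_i$ are consecutive blocks starting at 1, in increasing order of size, then $x(v)$ is optimal for every $v$. This proves (2.1). It also shows that $\mu=\max_{s\in S}F_s$.

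Every shape in $S$ satisfies the conditions in (2.2). Conversely, let $s$ satisfy them. Raise the coordinates outside $I$ to their upper bounds, so that $s(P)\ge n$. Then lower coordinates, staying at or above $L$, until $s(P)=n$. The result is in $S$, and $F_s(I)$ has not decreased. □

For a single shape, Lemma 2 recovers Theorem 4 of [3]. For bounded shapes, it says that the parts in $I$ share a *budget* $D$, which they spend on shrinking from their upper bounds.

**LEMMA 3.** *If a submodular $f$ satisfies $\mu\le f\le c\mu$, then so does a nondecreasing submodular function.*

*Proof.* Let $f'(I)=\min_{J\supseteq I}f(J)$. Since $\mu$ is nondecreasing, $\mu\le f'\le f$. If $J$ and $J'$ attain the minima for $I$ and $I'$, then
$$f'(I)+f'(I')\ge f(J\cup J')+f(J\cap J')\ge f'(I\cup I')+f'(I\cap I').\qquad\square$$

## 3. A Lower Bound

Fix an integer $k\ge3$, and set
$$R=k\lceil\ln k\rceil,\qquad m=R^k,\qquad Q=km,\qquad D=Q^{2m+1}R^k.$$
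Arrange the parts in *cells* $C_{rj}$, with rows $1\le r\le m$ and columns $1\le j\le k$. The cell $C_{rj}$ contains $Q^r$ parts, each with
$$L_i=Q^r,\qquad U_i=L_i+d_i,\qquad d_i=DQ^{-r}R^{-j}.$$
Shrinking a whole cell of column $j$ to its lower bounds therefore costs $D/R^j$.

Let $n=U(P)-D$. The sequence $a$ begins with $m$ *bands* and is zero afterwards. Band $r$ consists of $Q^{2r}$ copies of $Q^{-r}$, so its sum is $Q^r$. Since $d(P)\ge mD/R\ge D$, we have $n\ge L(P)\ge\sum_rQ^{2r}$. Thus the problem is well defined.

Let $V_j$ be the union of the first $j$ columns, with $V_0=\emptyset$.

**LEMMA 4.**

(a) *If $G$ is a set of $R^j$ rows, then $\mu(\bigcup_{r\in G}C_{rj})\ge R^j$.*

(b) *For each row $r$, $\mu(C_{r1}\cup\dots\cup C_{rk})\le1+2/k$.*

(c) *For each $j$, $\mu(V_j)\le3R^j$.*

*Proof.* We use (2.2).

(a) Shrinking these $R^j$ cells costs exactly $D$. The parts of $C_{rj}$ then fill band $r$ exactly, and their means add up to 1.

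For (b) and (c), regard an index $x\in\pi_i$ as contributing $a_x/s_i$ to the total. Call an index of band $r$ *early* if it lies in a part from a row later than $r$. Such a part has size at least $Q^{r+1}$, so the early indices of band $r$ contribute at most $1/Q$. All early indices together contribute at most $m/Q=1/k$.

(b) Band $r$ contributes at most $Q^r/Q^r=1$. Later bands contribute at most $Q^{-r-1}$ to each of the $kQ^r$ parts, hence at most $k/Q\le1/k$ in all. Every other nonzero contribution is early.

(c) Indices that are not early contribute at most $Q^{-r}$ to a part in row $r$. If $i\in V_j$ is in row $r$ and $U_i-s_i\ge d_i/2$, then
$$Q^{-r}\le d_iR^j/D\le2(U_i-s_i)R^j/D.$$
By the budget constraint, these bounds add up to at most $2R^j$. Every other part has $s_i>d_i/2\ge Q^{m+1}/2$. Since $\sum_xa_x\le2Q^m$, those parts contribute at most $4/Q$ together. So $\mu(V_j)\le2R^j+1/k+4/Q\le3R^j$. □

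**THEOREM 5.** *As $p\to\infty$, there are labeled bounded-shape problems with $p$ parts, $n\le p^3$ and nonpositive $\theta$'s such that*
$$\rho(\lambda)\ge(1-o(1))\frac{\ln\ln p}{\ln\ln\ln p}.$$

*Proof.* In the problem above, let $f$ be submodular with $\mu\le f\le c\mu$. By Lemma 3 we may take $f$ nondecreasing. Put
$$\Delta_{rj}=f(C_{r1}\cup\dots\cup C_{rj})-f(C_{r1}\cup\dots\cup C_{r,j-1}).$$
By submodularity, adding $C_{rj}$ to any superset of $V_{j-1}$ raises $f$ by at most $\Delta_{rj}$. So for any set $G$ of $R^j$ rows, Lemma 4(a) and (c) give
$$R^j\le f\Big(V_{j-1}\cup\bigcup_{r\in G}C_{rj}\Big)\le3cR^{j-1}+\sum_{r\in G}\Delta_{rj}.$$
Split the $m$ rows into $m/R^j$ such sets and add the inequalities. This gives $\sum_r\Delta_{rj}\ge m(1-3c/R)$.

Now sum over $j$. The sum telescopes in each row, so Lemma 4(b) yields
$$mc(1+2/k)\ge\sum_{r,j}\Delta_{rj}\ge km(1-3c/R).$$
Therefore
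$$c\ge\frac{k}{1+2/k+3/\lceil\ln k\rceil}=(1-o(1))k. \tag{3.1}$$

The number of parts is $p_k=k\sum_{r\le m}Q^r$, which lies between $Q^m$ and $Q^{m+1}$. Hence $\ln\ln p_k=(1+o(1))k\ln k$. Also
$$n\le U(P)\le2kQ^{2m}+2mD/R\le Q^{2m+3}\le p_k^3.$$

Given a large $p$, take the largest $k$ with $p_k\le p$. Then $k=(1+o(1))\ln\ln p/\ln\ln\ln p$. Add $p-p_k$ parts with $L_i=U_i=1$, and as many zeros. By (2.2), $\mu$ is unchanged on sets of original parts, so (3.1) still holds. □

## 4. Approximate Supermodularity

We now match Theorem 5, including its leading constant. Consider any labeled bounded-shape problem with $p\ge2$ and nonpositive $\theta$'s. If $D=0$ or all $\theta$'s vanish, then $\mu$ is submodular, so we exclude these cases.

Replacing $L_i$ by $\max\{L_i,U_i-D\}$ does not change $S$. We may therefore assume
$$w_i=(U_i-L_i)/D\in[0,1].$$
Write $F=F_L$ and $K_t=K^L_t$, and define
$$g(I)=\max\{F(A):A\subseteq I,\ w(A)\le1\}.$$
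This is positive for $I\ne\emptyset$.

**LEMMA 6.** *Let $I\subseteq P$.*

(a) *$g(I)\le\mu(I)$ and $F_U(I)\le\mu(I)$.*

(b) *$F(B)\le(2w(B)+1)g(I)$ for every $B\subseteq I$.*

(c) *There is $A\subseteq I$ with $w(A)\le2$ and $\mu(I)\le F(A)+2F_U(I)$.*

*Proof.* Part (a) follows from (2.2).

For (b), split $B$ into as few sets of weight at most 1 as possible. At most one of them has weight at most $1/2$, so there are at most $2w(B)+1$ of them. Now use the subadditivity of $F$.

For (c), let $s$ attain (2.2), and let $A=\{i\in I:s_i<U_i/2\}$. On $A$ we have $Dw_i<U_i<2(U_i-s_i)$, so $w(A)\le2$. Clearly $F_s(A)\le F(A)$. Halving a feasible vector shows that $K^s_t(I\setminus A)\le2K^U_t(I\setminus A)$. So (2.1) gives $F_s(I\setminus A)\le2F_U(I)$, and subadditivity finishes the proof. □

Next we cut the integral (2.1) into *levels*. For $\tau\in\mathbb Z$, let
$$t_\tau=t(2^\tau),\qquad\kappa_\tau(A)=\int_{2^\tau}^{2^{\tau+1}}K_{t(v)}(A)\,dv.$$
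Then $F=\sum_\tau\kappa_\tau$, and $t_\tau=0$ for large $\tau$. Since $t(v)$ is nonincreasing, $2^\tau K_{t_\tau}\le2\kappa_{\tau-1}$. Thus
$$\kappa_\tau(A)\le2^\tau|A|,\qquad\sum_\tau2^\tau K_{t_\tau}(A)\le2F(A). \tag{4.1}$$
If $L_i\le t_\tau$, then $K_{t(v)}(\{i\})=1$ for all $v\le2^\tau$. Hence
$$2^\tau\le g(I)\quad\text{whenever some }i\in I\text{ has }L_i\le t_\tau. \tag{4.2}$$

Let $E$ be a set of parts with $L_i\le t_\tau$, listed by increasing $L_i$. Its *$\tau$-prefix* $B$ is the shortest initial segment with $L(B)\ge t_\tau$, or $E$ itself if there is no such segment. Then
$$\kappa_\tau(B)=\kappa_\tau(E),\qquad L(B)\le2t_\tau,\qquad|B|\le2K_{t_\tau}(B). \tag{4.3}$$
The equality holds because the greedy solution for any capacity up to $t_\tau$ uses only $B$. The last inequality holds because $x_i=1/2$ is feasible on $B$.

Put $h=\lceil\log_2p\rceil$ and $T=2h$. At each level, divide the parts into four classes:
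$$\begin{aligned}
X_\tau&=\{i:L_i>t_\tau\},\\
Y_\tau&=\{i\notin X_\tau:L_i\le w_it_\tau\},\\
W_\tau&=\{i\notin X_\tau:w_it_\tau<L_i<Tw_it_\tau\},\\
Z_\tau&=\{i\notin X_\tau:L_i\ge Tw_it_\tau\}.
\end{aligned}$$
Parts in $X_\tau$ are too large for the level. Parts in $Y_\tau$ are limited by the budget, and parts in $Z_\tau$ by the capacity $t_\tau$. Both limits matter only in $W_\tau$.

For a family $E=(E_\tau)$, let $F^E(A)=\sum_\tau\kappa_\tau(A\cap E_\tau)$. This function is nondecreasing and submodular. By subadditivity,
$$F\le F^X+F^Y+F^W+F^Z. \tag{4.4}$$

**LEMMA 7.** *$F^X\le3g$ and $F^Z\le3g$.*

*Proof.* Let $I\ne\emptyset$, and let $e\in I$ minimize $L_e$. At levels with $L_e>t_\tau$ we have $\kappa_\tau(I)=\kappa_\tau(\{e\})$. These levels contribute at most $F(\{e\})\le g(I)$ to $F^X(I)$.

At every other level, $2^\tau\le g(I)$ by (4.2). Moreover $\kappa_\tau(I\cap X_\tau)\le2^\tau$, because $K_{t_\tau}(X_\tau)\le1$. These levels contribute at most $2g(I)$.

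For $F^Z$, let $\tau_0$ be the greatest level with $I\cap Z_{\tau_0}\neq\emptyset$. If there is none, then $F^Z(I)=0$. Let $B_\tau$ be the $\tau$-prefix of $I\cap Z_\tau$. If it is nonempty, then
$$w(B_\tau)\le\frac{L(B_\tau)}{Tt_\tau}\le\frac1h.$$
So the union $B$ of the $B_\tau$ with $\tau_0-h<\tau\le\tau_0$ has $w(B)\le1$. By (4.3), these $h$ levels contribute at most $F(B)\le g(I)$. By (4.1) and (4.2), the lower levels contribute at most $p\,2^{\tau_0-h+1}\le2g(I)$. □

**LEMMA 8.** *There is a nondecreasing submodular $f_Y\le8g$ such that $F^Y(A)\le f_Y(A)$ whenever $w(A)\le2$.*

*Proof.* Let $P'=\bigcup_\tau Y_\tau$. For $i\in P'$ we have $w_i>0$. Let $u_i$ be the greatest $2^\tau$ with $i\in Y_\tau$. Let $y(I)$ be the fractional knapsack value of $I\cap P'$ with values $u_i$, weights $w_i$ and capacity 1. Take $f_Y=4y$, which is nondecreasing and submodular by Lemma 1.

If $w(A)\le2$, then $x_i=1/2$ is feasible on $A\cap P'$. So (4.1) gives
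$$F^Y(A)\le2u(A\cap P')\le4y(A).$$

Now let $A\subseteq I\cap P'$ with $w(A)\le1$, and let $v>0$. The parts of $A$ with $u_i\ge v$ satisfy $L_i\le w_it(u_i)\le w_it(v)$. Their total size is thus at most $t(v)$, and
$$K_{t(v)}(A)\ge|\{i\in A:u_i\ge v\}|.$$
Integrating gives $u(A)\le F(A)\le g(I)$. The greedy solution for $y(I)$ is supported on one such set and at most one further part, which is itself such a set. Hence $y(I)\le2g(I)$. □

The class $W$ accounts for the main term. We first prove a lemma on knapsacks whose sizes lie in overlapping ranges.

**LEMMA 9.** *Let $R\ge2$ and $\sigma>0$. Let $E$ be the disjoint union of sets $E^j$, $j\in\mathbb Z$, such that*
$$\sigma R^{-j-1}<L_i<\sigma TR^{-j}\quad\text{for }i\in E^j.$$
*Then $\sum_jK_t(E^j)\le(\log_RT+5)K_t(E)$ for every $t\ge0$.*

*Proof.* We may assume $\gamma=K_t(E)>0$. Put $b=t/\gamma$, and divide the indices $j$ into three groups.

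*Case* (1): $\sigma R^{-j-1}\ge b$. Here $K_t(E^j)\le tR^{j+1}/\sigma$. These bounds form a geometric progression of ratio $R$ whose largest term is at most $\gamma$. Their sum is at most $2\gamma$.

*Case* (2): $\sigma TR^{-j}\le b$. Let $C$ be the union of these $E^j$, so that $L_i<b$ on $C$. If $L(C)>t$, the vector $x_i=t/L(C)$ would give $K_t(C)>t/b=\gamma$, which is impossible. Hence $L(C)\le t$ and $|C|=K_t(C)\le\gamma$. These terms add up to at most $\gamma$.

*Case* (3): $\sigma/(bR)<R^j<\sigma T/b$. There are at most $\log_RT+2$ such indices, and each term is at most $\gamma$. □

**LEMMA 10.** *For every $R\ge2$ there is a nondecreasing submodular $f_W\le(\log_RT+96R+5)g$ such that $F^W(A)\le f_W(A)$ whenever $w(A)\le2$.*

*Proof.* Parts in $W_\tau$ have $w_i>0$. For $j\in\mathbb Z$, set
$$W^j_\tau=\{i\in W_\tau:R^j\le2^\tau/w_i<R^{j+1}\},\qquad G_j(I)=\sum_\tau\kappa_\tau(I\cap W^j_\tau),$$
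and define
$$f_W(I)=\sum_j\min\{4R^{j+1},G_j(I)\}.$$
The series is bounded by $\sum_{i\in I}F(\{i\})$, so $f_W$ is nondecreasing and submodular.

If $w(A)\le2$, then (4.1) gives
$$G_j(A)\le\sum_{i\in A}\ \sum_{\tau:\,2^\tau<R^{j+1}w_i}2^\tau\le2R^{j+1}w(A)\le4R^{j+1}.$$
So $f_W(A)=\sum_jG_j(A)\ge F^W(A)$.

For the upper bound, fix $I\ne\emptyset$. Let $j_0$ be the least integer with $R^{j_0}\ge12g(I)$. The terms of $f_W(I)$ with $j<j_0$ add up to at most
$$8R^{j_0}\le96R\,g(I). \tag{4.5}$$

Let $E_\tau=I\cap\bigcup_{j\ge j_0}W^j_\tau$. Every $i\in W^j_\tau$ has $\sigma R^{-j-1}<L_i<\sigma TR^{-j}$, where $\sigma=2^\tau t_\tau$. At each level with $t_\tau>0$, apply Lemma 9 to $E_\tau$ with $t=t(v)$ and integrate. Summing over the levels gives
$$\sum_{j\ge j_0}G_j(I)\le(\log_RT+5)\sum_\tau\kappa_\tau(E_\tau). \tag{4.6}$$

Let $B_\tau$ be the $\tau$-prefix of $E_\tau$, and let $B=\bigcup_\tau B_\tau$. Each $i\in B_\tau$ has $w_i\le2^\tau/(12g(I))$. By (4.3), (4.1) and Lemma 6(b), in that order,
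$$w(B)\le\frac{\sum_\tau2^\tau|B_\tau|}{12g(I)}\le\frac{\sum_\tau2^\tau K_{t_\tau}(B)}{6g(I)}\le\frac{F(B)}{3g(I)}\le\frac{2w(B)+1}3.$$
Hence $w(B)\le1$, and so
$$\sum_\tau\kappa_\tau(E_\tau)=\sum_\tau\kappa_\tau(B_\tau)\le F(B)\le g(I).$$
Together with (4.5) and (4.6), this proves the lemma. □

We can now combine the four classes.

**THEOREM 11.** *Every labeled bounded-shape problem with $p\ge2$ parts and nonpositive $\theta$'s satisfies*
$$\rho(\lambda)\le\log_R\big(2\lceil\log_2p\rceil\big)+96R+21\quad\text{for all }R\ge2.$$
*Consequently, $\rho^-(p)=(1+o(1))\ln\ln p/\ln\ln\ln p$.*

*Proof.* The function
$$f=2F_U+F^X+F^Z+f_Y+f_W$$
is submodular, and each summand is nondecreasing. Given $I$, take $A$ as in Lemma 6(c). By (4.4) and Lemmas 8 and 10,
$$\mu(I)\le2F_U(I)+F^X(A)+F^Z(A)+f_Y(A)+f_W(A)\le f(I).$$
By Lemmas 6(a), 7, 8 and 10,
$$f\le(2+3+3+8+\log_RT+96R+5)\,\mu.$$

For large $p$, choose $R=\ln T/(\ln\ln T)^2$. The bound becomes $(1+o(1))\ln T/\ln\ln T$, and $\ln T=(1+o(1))\ln\ln p$. Theorem 5 supplies the matching lower bound. □

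## 5. Nonnegative Numbers

For nonnegative $\theta$'s the factor is exponential, and two values suffice to show it.

**THEOREM 12.** *For $p\ge3$ there is a labeled bounded-shape problem with all $\theta_j\in\{0,1\}$ and $\rho(\lambda)\ge3^{\lfloor p/3\rfloor}/6$. For nonnegative $\theta$'s and any set of shapes, $\rho(\lambda)\le2^{p-1}$.*

*Proof.* Let $k=\lfloor p/3\rfloor$, and choose disjoint triples $H_1,\dots,H_k\subseteq P$. Set $d_i=3^{k-j}$ for $i\in H_j$, and $d_i=0$ for the remaining parts. Put
$$b=(3^k-3)/2,\qquad M=2p^2,\qquad L_i=1,\qquad U_i=1+Md_i,\qquad n=U(P)-Mb.$$
Then $d(P)=b+3^k$ and $n=p+3^kM$. Let $\theta_j=0$ for $j\le p$, and $\theta_j=1$ otherwise. We make three observations.

(1) If $d(I)\le b$, some shape gives size 1 to every part in $I$. These parts can all receive zeros, so $\lambda(I)=0$.

(2) If $d(I)\ge b+1$, the parts in $I$ have total size at least $U(I)-Mb\ge M$ in every shape. One of them has size at least $2p$, and therefore mean at least $1/2$. So $\lambda(I)\ge1/2$.

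(3) Give the parts of $H_1$ their upper bounds, and make every other part a single zero. This shows $\lambda(H_1\cup\dots\cup H_k)\le3$.

Let $\varphi$ be supermodular with $\lambda\le\varphi\le c\lambda$. For $0\le j\le k$ and $x_1\in H_1,\dots,x_j\in H_j$, define
$$I(x_1,\dots,x_j)=\{x_1,\dots,x_j\}\cup H_{j+1}\cup\dots\cup H_k.$$
This set has $d$-weight $b+3^{k-j}$. If $j<k$, deleting $H_{j+1}$ from it leaves weight $b$, so $\varphi$ vanishes on what remains, by (1). Adding back the three elements of $H_{j+1}$ and using supermodularity gives
$$\varphi(I(x_1,\dots,x_j))\ge\sum_{x\in H_{j+1}}\varphi(I(x_1,\dots,x_j,x)).$$
At $j=k$, each of the $3^k$ sets has $\varphi\ge1/2$, by (2). With (3) we obtain
$$3c\ge\varphi(H_1\cup\dots\cup H_k)\ge3^k/2.$$

For the upper bound, note that $\lambda$ is nonnegative and nondecreasing. Let $\varphi(I)=2^{|I|-1}\lambda(I)$. If neither of $I,J$ contains the other, then $\varphi(I\cup J)\ge2\max\{\varphi(I),\varphi(J)\}$. Thus $\varphi$ is supermodular, and $\lambda\le\varphi\le2^{p-1}\lambda$. □

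We have not determined the base of the exponential.

In the single-shape models, distinct $\theta$'s make $\lambda$ strictly supermodular [3]. Distinctness does not help here. Suppose perturbations of the $\theta$'s that keep their order and sign converge to the original values and all have $\rho\le c$. A limit point of the corresponding functions $\varphi$ shows that the original problem has $\rho\le c$. So the lower bounds of Theorems 5 and 12 hold for distinct $\theta$'s, with arbitrarily small loss.

## 6. Other Mean-Partition Models

The doubly logarithmic bound depends on the shapes being given by bounds. The next theorem carries the known arguments of [2, 7] over to arbitrary sets of shapes.

**THEOREM 13.** *For the labeled constrained-shape model with nonpositive $\theta$'s, the supremum of $\rho(\lambda)$ lies between $\lfloor\sqrt p\rfloor/4$ and $\sqrt p$.*

*Proof.* Assume that the $\theta$'s are not all zero. Each marginal vector $x$ of $F_s$ is nonnegative and satisfies $x(I)\le F_s(I)$, with equality if its ordering begins with $I$. So $\mu(I)$ is the maximum of $x(I)$ over the marginal vectors of all $F_s$ with $s\in S$.

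Let $C$ be the convex hull of these vectors and of all their coordinatewise sign changes. It is a centrally symmetric body in $\mathbb R^p$. By John's theorem [9], its unique inscribed ellipsoid $E$ of greatest volume satisfies $E\subseteq C\subseteq\sqrt p\,E$. By uniqueness, $E$ is invariant under sign changes, so it is axis-parallel, say with semiaxes $e_i$. Maximizing $x(I)$ over the three bodies shows that the submodular function $(p\sum_{i\in I}e_i^2)^{1/2}$ lies between $\mu$ and $\sqrt p\,\mu$.

For the lower bound, let $q=\lfloor\sqrt p\rfloor$ and take disjoint $q$-sets $H_1,\dots,H_q\subseteq P$. The $j$th shape has size 1 on $H_j$ and size $q$ elsewhere. Let $a$ consist of $q$ ones followed by zeros. Then $\mu(H_j)\ge q$, while $\mu(I)\le2$ if $I$ meets each $H_j$ at most once.

Let $f$ be nondecreasing and submodular with $\mu\le f\le c\mu$. Choose one part from each $H_j$ in turn. The set chosen so far has $f\le2c$, and adding all of $H_j$ would raise $f$ to at least $q$. So some single part of $H_j$ raises $f$ by at least $(q-2c)/q$. After $q$ steps we have $2c\ge q-2c$. □

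The first paragraph of this proof also gives a geometric meaning to $\rho$ for nonpositive $\theta$'s. On the polytope $\{x\ge0:x(I)\le\mu(I)\text{ for all }I\}$, the maximum of $x(I)$ is $\mu(I)$. By Lemma 3, $\rho(\lambda)$ is therefore the least $c$ for which a polymatroid [10] lies between this polytope and its dilation by $c$.

**THEOREM 14.** *In every unlabeled model, $\rho(\lambda)\le2$ for nonpositive $\theta$'s, and $\rho(\lambda)\le p$ for nonnegative $\theta$'s.*

*Proof.* Here $|\lambda(I)|=\ell(|I|)$ for a nondecreasing function $\ell$.

Let the $\theta$'s be nonpositive. Discarding a part with the least mean of the $a$'s shows that $\ell(k)/k$ is nonincreasing. Put $f(0)=0$ and
$$f(k)=\min_{1\le r\le p}\ell(r)(1+k/r)\qquad(k\ge1).$$
Then $f$ is concave, so $f(|I|)$ is submodular. Taking $r=k$ gives $f(k)\le2\ell(k)$. Also $f(k)\ge\ell(k)$, because $\ell(r)\ge\ell(k)$ for $r\ge k$ and $\ell(r)k/r\ge\ell(k)$ for $r\le k$.

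For nonnegative $\theta$'s, the function $k\mapsto\sum_{r\le k}\ell(r)$ is convex and lies between $\ell$ and $p\ell$. □

The worst-case values of $\rho(\lambda)$ are collected below. The single-shape rows are due to [3].

| Labeled | Shape | Nonpositive $\theta$ | Nonnegative $\theta$ |
|---|---|---|---|
| Yes | Single | $1$ | $1$ |
| Yes | Bounded | $(1+o(1))\ln\ln p/\ln\ln\ln p$ | $2^{\Theta(p)}$ |
| Yes | Constrained | $\Theta(\sqrt p)$ | $2^{\Theta(p)}$ |
| No | Single | $1$ | $1$ |
| No | Bounded or constrained | at most $2$ | at most $p$ |
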